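# MULTIDIMENSIONAL GLOBAL OPTIMIZATION USING THE FIRST DERIVATIVES AND COSTLY FUNCTION VALUES

Claude

*Autonomous unpublished manuscript*

We minimize over a hypercube a function whose gradient has Lipschitz constant $L$. A bound $K\ge L$ is given, a gradient costs $1$, and a function value costs $p\in[1,\infty]$. A "divide the best" algorithm is constructed whose limit points, for finite $p$, are exactly the global minimizers. These may lie on the boundary, and the number of local extrema may be infinite. If $K>L$, then for each objective function the algorithm guarantees an accuracy $\varepsilon\le K$ at a cost of at most $C(\Phi+\ln(K/\varepsilon))$, where $\Phi$ is the cost of the cheapest data certifying this accuracy for this function. The factor $C$ depends only on the dimension and on $K/(K-L)$; in particular, it does not depend on $p$. The logarithm can be omitted unless all global minimizers are vertices of the hypercube.

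## 1. INTRODUCTION

Consider the problem of finding

$$f^*=\min\{f(x):x\in D\},\qquad D=[0,1]^N, \tag{1.1}$$

where $f$ belongs to the class $F(L)$ of differentiable functions such that

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\forall x,y\in D. \tag{1.2}$$

The norm is Euclidean. Let $X^*$ be the set of global minimizers, and let $X'$ be the set of limit points of the trial sequence of a method.

Methods for (1.1), (1.2) use a given bound for $L$ (see [2]), adaptive estimates (see [1, 3]), or many estimates at once (see [4]). The main theorem of Sergeyev [1] states that his diagonal algorithm has $X'=X^*$ if $f$ has finitely many local extrema and two parameters $r,\xi$ are large enough. Its proof requires $r\xi$ to exceed a multiple of $L$. It also tacitly requires the global minimizers to be stationary points (see Remark 2). The later algorithm of Sergeyev and Kvasov [3] has $X'\subset X^*$ for a sufficiently large reliability parameter. Some global information of this kind is unavoidable (see [5]). Neither theorem bounds the cost of the search, and both methods compute $f$ together with $\nabla f$ at every trial.

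Optimality for each individual function has been studied for Lipschitz objectives, with values as the only data. Hansen, Jaumard and Lu [6] treated $N=1$. Bachoc, Cesari and Gerchinovitz [7] treated all $N$ up to a logarithmic factor. Zhao [8] removed this factor when the given bound exceeds the Lipschitz constant. In that setting the optimal cost is determined by a covering problem.

Here a *trial* is either an evaluation of $\nabla f$, at cost $1$, or an evaluation of $f$, at cost $p\ge1$. The case $p=1$ is the model of [1, 3] up to a factor of two, and $p=\infty$ means that values are unavailable. When $p$ is large, covering no longer determines the cost. Two regions can be compared by buying values or by integrating the gradient between them, and the better choice depends on features of $f$ that have not yet been seen.

We strengthen the theorem of [1] by means of a new algorithm that uses a bound $K\ge L$.

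1. The equality $X'=X^*$ holds for every $f\in F(L)$ if $p<\infty$. If $p=\infty$, it holds whenever $X^*$ is convex.
2. Let $K>L$ and $0<\varepsilon\le K$. On each $f\in F(L)$ the cost is within a constant factor, apart from an additive logarithm, of the cost of any deterministic method that guarantees accuracy $\varepsilon$ on $F(K)$. This includes methods designed for that particular $f$. The factor does not depend on $f$, $\varepsilon$ or $p$.

The first property alone can be obtained for finite $p$ by ordinary branch and bound. The contribution is the second property, which holds together with it. We know of no earlier result of this kind for separately priced values and gradients. Only the cost of trials is counted, and the constants grow rapidly with $N$.

Several tools are borrowed. The selection rule follows the "divide the best" scheme (see [1, 3]), and a linear model is minimized at a vertex as in [4]. Integration of the gradient along segments is classical; for a recent use in complexity bounds see [9]. Dyadic networks are standard in branched transport [10]. We also use the edge-squared metric (see [11]), Wells's extension theorem [12, 13], farthest-point orderings and net trees [14, 15], and the rent-or-buy rule [16].

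Sect. 2 shows how a group of hypercubes is assessed from gradients alone, and Sect. 3 shows how groups are split. Sect. 4 studies the data that any correct method must collect. The algorithm is given in Sect. 5 and the theorem in Sect. 6. Sect. 7 contains closing comments.

## 2. CHARACTERISTICS FOR GROUPS OF HYPERCUBES

A *cube of level* $\ell$ is one of the $2^{N\ell}$ closed dyadic subcubes of $D$ with side $h=2^{-\ell}$. The centre of a cube $Q$ is $c_Q$. Its *children* are the $2^N$ cubes of the next level contained in it. A *group* is a nonempty set $S$ of cubes of one level.

Let $J=J(S)$ be the largest $j\ge0$ such that two centres of cubes of $S$ differ by at least $2^jh$ in some coordinate. Put $J=0$ if $|S|=1$.

For $0\le j\le\ell$, a cube $B$ of level $\ell-j$ that contains a cube of $S$ is said to have *order* $j=j(B)$. Define

$$w_S(B)=1\quad(j=0),\qquad w_S(B)=2^j+\Big(\sum_{B'}w_S(B')^2\Big)^{1/2}\quad(j\ge1), \tag{2.1}$$

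where $B'$ runs over the children of $B$ that contain a cube of $S$. Put

$$W_j(S)=\sum_{j(B)=j}w_S(B)^2,\qquad W(S)=W_{J(S)}(S). \tag{2.2}$$

The cubes $B$ of orders $0,\dots,J$ are the *blocks* of $S$. The quantity $W_j(S)$ is nondecreasing in $j$ and in $S$, and $J(S)$ is nondecreasing in $S$. Hence

$$W(S)\ge\max\{|S|,4^{J(S)}\},\qquad W(U)\le W(S)\ \text{ for }U\subset S. \tag{2.3}$$

A group consisting of one cube has $W=1$.

**Lemma 1.** *Let positive numbers $e(B)$ be assigned to the blocks of $S$ so that $\sum_{B\supset Q}e(B)\le E$ for every $Q\in S$. Then*

$$W(S)\le E\sum_B 4^{j(B)}/e(B). \tag{2.4}$$

*There is an assignment $e_S$ with $E=1$ for which equality holds.*

**Proof.** We show by induction on the order that the sum of $4^{j}/e$ over $B$ and its descendants is at least $w_S(B)^2/E$, provided all chains descending from $B$ have $e$-sum at most $E$. For order $0$ this is clear. For order $j\ge1$ write $e=e(B)$ and $w=w_S(B)$. By the induction hypothesis and the Cauchy–Schwarz inequality, the sum is at least

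$$\frac{4^j}{e}+\frac{(w-2^j)^2}{E-e}\ge\frac{w^2}{E}.$$

Summation over the blocks of order $J$ gives (2.4).

For equality, put $t(B)=1$ at order $J$. Descending through the blocks, set $e_S(B)=2^{j}t(B)/w_S(B)$, and give each child of $B$ the number $t(B)-e_S(B)$. All the inequalities above become equalities with $E=t(B)$. ∎

We now describe a *pass* over $S$. Choose a centre $o$ of some cube of $S$, called the *base point*. In each block $B$ choose a centre $c(B)$ of a cube of $S$. The *link* of $B$ is the segment ending at $c(B)$ that starts at the point chosen in the parent of $B$, or at $o$ if $j(B)=J$. Its length is at most $\sqrt N\,2^{j(B)+1}h$.

Estimate the increment of $f$ along the link by the composite midpoint rule for the directional derivative, with $\lceil4^{j(B)}/e_S(B)\rceil$ nodes. With $m$ nodes on a segment of length $d$, this rule has error at most $Ld^2/(4m)$. The error on the link is therefore at most $NLh^2e_S(B)$. Adding the estimates over the blocks containing $Q\in S$, we obtain a number $z(Q)$ with

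$$|f(o)+z(Q)-f(c_Q)|\le NLh^2.$$

Evaluate also $\nabla f(c_Q)$ for all $Q\in S$. Let $x(Q)$ be a vertex of $Q$ minimizing $\langle\nabla f(c_Q),x\rangle$, and put

$$\zeta(Q)=z(Q)+\langle\nabla f(c_Q),x(Q)-c_Q\rangle,\qquad \eta_\ell=2NK4^{-\ell}. \tag{2.5}$$

On $Q$, the linear Taylor model at $c_Q$ has error at most $NLh^2/8$. Thus, for $K\ge L$,

$$\big|f(o)+\zeta(Q)-\min_Qf\big|\le\eta_\ell,\qquad f(x(Q))\le f(o)+\zeta(Q)+\eta_\ell. \tag{2.6}$$

Since $4^{j(B)}/e_S(B)\ge1$, a pass uses at most $2W(S)+|S|\le3W(S)$ gradients. It uses no values.

## 3. PARTITIONING SCHEME

We arrange the cubes in the Morton order. Assign the interval $[0,1)$ to $D$. Divide the interval of each cube into $2^N$ equal half-open parts, one for each child. This orders the cubes of each level. The *span* of a group is the smallest interval containing the intervals of its cubes. A family of groups of one level is *separated* if their spans are pairwise disjoint.

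Two operations on groups are used.

- *Refinement* replaces $S$ by the group $S^+$ of all children of its cubes.
- *Splitting* removes from $S$ its longest initial segment $U$ with $W(U)\le p$, and repeats this until nothing is left. The segments removed are called *pieces*. They form a separated family.

Put $\beta=2+2^{N/2}$.

**Lemma 2.** *(i) $W(S^+)\le\beta^2W(S)$.*

*(ii) A dyadic cube is a block of at most two groups of a separated family.*

*(iii) Splitting $S$ gives at most $1+4W(S)/p$ pieces.*

**Proof.** (i) A cube of order $j$ for $S$ has order $j+1$ for $S^+$. For $j=0$ we have $w_{S^+}(B)=\beta$. Induction in (2.1) then gives $w_{S^+}(B)\le\beta w_S(B)$ for all $j$. The centres of $S^+$ differ in each coordinate by at most $(2^{J+1}-1)h+h/2<2^{J+1}h$. Hence $J(S^+)\le J+1$, and

$$W(S^+)\le W_{J+1}(S^+)\le\beta^2W(S).$$

(ii) For order $0$ this is obvious. A block $B$ of order $1\le j\le J(S)$ cannot contain all cubes of $S$, because centres inside $B$ differ by less than $2^jh$ in each coordinate. The level-$\ell$ cubes inside $B$ are consecutive in the order. The span of $S$ therefore covers the first or the last of them, and this can happen for at most two disjoint spans.

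(iii) Let the pieces be $U_1,\dots,U_M$. By maximality and (2.3), each of the groups $U_1\cup U_2,\ U_3\cup U_4,\dots$ has $W>p$. These groups are separated, and their blocks are blocks of $S$. Apply (2.4) to each of them with the numbers $e_S$ and use (ii). This gives $\lfloor M/2\rfloor p\le2W(S)$. ∎

## 4. CERTIFICATES AND THEIR GEOMETRY

An *$\varepsilon$-certificate* for $f$ consists of finite sets $G,V\subset D$ and a point $\hat x\in D$ with the following property. Every $g\in F(K)$ with $\nabla g=\nabla f$ on $G$ and $g=f$ on $V$ satisfies $g(\hat x)\le\min_Dg+\varepsilon$. With the convention $\infty\cdot0=0$, put

$$\Phi(f,\varepsilon)=\min\{1+|G|+p|V|:\ (G,V,\hat x)\text{ is an }\varepsilon\text{-certificate for }f\}. \tag{4.1}$$

Suppose that a deterministic method stops on every function of $F(K)$ and returns a point with error at most $\varepsilon$. Its trials and its answer on $f$ form a certificate. Its cost on $f$ is therefore at least $\Phi(f,\varepsilon)-1$.

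For finite nonempty sets $O\subset P$ and $v\in P$, let $u(v)$ be the minimum of $\sum\|v_i-v_{i+1}\|^2$ over chains in $P$ leading from $v$ to $O$.

In Lemmas 3 and 4 we assume $K>L$, fix a certificate, and put

$$\kappa=K/(K-L),\qquad O=V\cup\{\hat x\},\qquad P=G\cup O.$$

**Lemma 3.** *With $\theta=4\kappa$ we have*

$$\min_{v\in P}\big(\|y-v\|^2+u(v)\big)\le\theta\,\frac{f(y)-f^*+\varepsilon}{K}\qquad\forall y\in D. \tag{4.2}$$

**Proof.** We use the following case of Wells's theorem (see [12] and [13, Theorem 3.4]). If a function $\psi$ on $Y\subset\mathbb R^N$ satisfies $|\psi(x)-\psi(x')|\le\|x-x'\|^2$, then it extends to $\mathbb R^N$ so that $\nabla\psi=0$ on $Y$ and $\nabla\psi$ has Lipschitz constant at most $4$.

Take $Y=P\cup\{y\}$ and define $\psi$ in the same way as $u$, with chains in $Y$. The hypothesis of the theorem holds, $\psi=0$ on $O$, and $\psi(y)$ equals the left side of (4.2). The function $g=f-(K-L)\psi/4$ belongs to $F(K)$ and agrees with the data of the certificate. Therefore

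$$f^*\le f(\hat x)=g(\hat x)\le g(y)+\varepsilon=f(y)-(K-L)\psi(y)/4+\varepsilon.\qquad∎$$

**Lemma 4.** *There is $\Lambda=\Lambda(N,\kappa)\ge4$ with the following property. Let $y\in D$, $a>0$ and a unit vector $\nu$ satisfy*

$$y+a\nu\in D,\qquad\langle\nabla f(y),\nu\rangle\le0,\qquad f(y)-f^*+\varepsilon\le Ka^2/(256\kappa).$$

*Then there are $v,v'\in P$ with $\|v-y\|\le a/8$ and $a/\Lambda<\|v'-v\|<\Lambda a$.*

**Proof.** Lemma 3 gives $v\in P$ with $\|v-y\|\le a/8$. Suppose that no suitable $v'$ exists. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ that equals $1$ on $[-1/2,1/2]$. With $t=\|x-v\|$, put

$$\chi(x)=\chi_0\Big(\frac{\ln(t/a)}{\ln\Lambda}\Big),\qquad q(x)=f(x)-f(v)-\langle\nabla f(v),x-v\rangle+\frac K4t^2,\qquad g=f-\chi q,$$

where $\chi(v)=0$. We have

$$|q|\le Kt^2,\qquad\|\nabla q\|\le2Kt,\qquad\|\nabla\chi\|\le\frac{C}{t\ln\Lambda},\qquad\|\nabla^2\chi\|\le\frac{C}{t^2\ln\Lambda}.$$

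The gradient of $g$ is Lipschitz, and almost everywhere

$$\nabla^2g=(1-\chi)\nabla^2f-\tfrac K2\chi\,\mathrm{Id}-\nabla\chi\nabla q^{T}-\nabla q\nabla\chi^{T}-q\nabla^2\chi.$$

The norm of this matrix is at most $\max\{L,K/2\}+5CK/\ln\Lambda$. Since $K-\max\{L,K/2\}\ge K/(2\kappa)$, we have $g\in F(K)$ for a sufficiently large $\Lambda(N,\kappa)$. Moreover, $g=f$ near every point of $P$. The certificate thus gives $\min_D g\ge f^*-\varepsilon$.

At $x=y+a\nu$ we have $7a/8\le t\le9a/8$, so $\chi(x)=1$. Hence

$$
\begin{aligned}
g(x)&=f(v)+\langle\nabla f(v),y-v\rangle+a\langle\nabla f(v),\nu\rangle-\tfrac K4t^2\\
&\le f(y)+Ka^2\Big(\frac1{128}+\frac18-\frac{49}{256}\Big)=f(y)-\frac{15}{256}Ka^2<f^*-\varepsilon.
\end{aligned}
$$

This is a contradiction. ∎

A *farthest-point ordering* $v_1,v_2,\dots$ of a finite set $Y$ is obtained by choosing each point as far as possible from the set of preceding points. Let $d_i$ be that distance, with $d_1=\infty$. The numbers $d_i$ do not increase. For every $t>0$ we therefore have the following property.

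(N) The points with $d_i\ge t$ are at mutual distances at least $t$, and every point of $Y$ is at distance less than $t$ from one of them.

**Lemma 5.** *Let $Y$ be finite and $\Gamma\ge1$. Call a dyadic cube of side $s$ marked if two points of $Y$ lie within $\Gamma s$ of its centre and at distance at least $s/\Gamma$ from each other. The number of marked cubes of all levels is at most $C(N,\Gamma)|Y|$.*

**Proof.** For a marked cube, apply (N) with $t=s/(2\Gamma)$. It gives points $v_i,v_k$, $i<k$, within $(\Gamma+1)s$ of the centre, and

$$s/(2\Gamma)\le d_k\le\|v_i-v_k\|\le2(\Gamma+1)s.$$

Assign the cube to $k$. Each $k$ receives cubes of boundedly many sizes, and boundedly many cubes of each size. ∎

The next lemma is the main estimate. It compares the dyadic links of Sect. 2 with an arbitrary network.

By a *forest* $\mathcal F$ we mean a finite union of rooted trees whose edges are segments in $\mathbb R^N$. Crossing or overlapping segments are regarded as distinct, and integrals over $\mathcal F$ are taken with respect to length. For $x\in\mathcal F$, let $\gamma_x:[0,\lambda(x)]\to\mathcal F$ be the path from $x$ to its root, parametrized by length. A *density* is a measurable function $\rho$ on $\mathcal F$ that is positive and finite almost everywhere.

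**Lemma 6.** *Let $\mathcal S$ be a separated family of groups of level $\ell$. Let $A\ge1$ and $A_1=A+3+\sqrt N$. Suppose that a forest $\mathcal F$ with density $\rho$ satisfies the following conditions:*

*(a) the centre of every cube of every $S\in\mathcal S$ is within $Ah$ of $\mathcal F$;*

*(b) $\int_{\gamma_x}\rho\le h^2$ for all $x\in\mathcal F$;*

*(c) distinct roots are at distance greater than $4A_12^{J(S)}h$ for every $S\in\mathcal S$.*

*Then*

$$\sum_{S\in\mathcal S}W(S)\le C(N,A)\Big(|\mathcal S|+\int_{\mathcal F}\frac1\rho\Big).$$

**Proof.** Divide all lengths and $\rho$ by $h$. This leaves $I=\int_{\mathcal F}1/\rho$ unchanged, so we may assume $h=1$.

Let $Z$ be the union of the groups. For $Q\in Z$ choose $x_Q\in\mathcal F$ within $A$ of $c_Q$, and write $\gamma_Q,\lambda_Q$ for its path and the length of this path. Consider the dyadic cubes $B$ of side $s=2^j\ge1$ that contain a cube of $Z$. Call $B$ *near* if it contains some $Q\in Z$ with $\lambda_Q<3s$, and *far* otherwise. For far cubes put

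$$e(B)=\min_{Q\in Z,\ Q\subset B}\ \int_s^{\lambda_Q}\rho(\gamma_Q(t))\,(s/t)^{1/2}\,dt.$$

The sum of $(s/t)^{1/2}$ over dyadic $s\le t$ is less than $4$. So (b) gives

$$0<e(B)\le1,\qquad\sum_{B\text{ far},\ B\supset Q}e(B)\le4\quad(Q\in Z). \tag{4.3}$$

We first prove that

$$\sum_{B\text{ far}}s(B)^2/e(B)\le CI. \tag{4.4}$$

For $x\in\mathcal F$ define

$$\sigma(x,s)=\int_0^{\lambda(x)}\frac{\rho(\gamma_x(\tau))}{\sqrt{s(s+\tau)}}\,d\tau.$$

Fix a far cube $B$ of side $s$, and let $Q$ attain the minimum in $e(B)$. Write $\rho(t)=\rho(\gamma_Q(t))$ and, for $s\le t\le2s$,

$$\sigma(t)=\sigma(\gamma_Q(t),s)=s^{-1/2}\int_t^{\lambda_Q}\rho(\tau)(s+\tau-t)^{-1/2}d\tau.$$

This function is absolutely continuous, and it is positive because $\lambda_Q\ge3s$. In the integral we have $s+\tau-t\ge\tau/2$, so

$$\sigma(t)\le\bar\sigma:=\sqrt2\,e(B)/s.$$

Differentiation gives $\sigma'\le-\rho/s+\sigma/(2s)$ almost everywhere, that is, $\rho\le\sigma/2-s\sigma'$. Therefore

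$$\int_s^{2s}\frac{\sigma+\rho}{\sqrt\sigma}\,dt\le\frac32\int_s^{2s}\sqrt\sigma\,dt+2s\sqrt{\sigma(s)}\le\frac72s\sqrt{\bar\sigma}.$$

Jensen's inequality for the function $x^{-2}$ now yields

$$\int_s^{2s}\frac{\sigma}{(\sigma+\rho)^2}\,dt\ge\frac{4s}{49\bar\sigma}\ge\frac{s^2}{18e(B)}. \tag{4.5}$$

If $x$ lies on the arc $\gamma_Q([s,2s])$, then $B$ lies in the ball of radius $A_1s$ about $x$. For fixed $s$, a point of $\mathcal F$ thus belongs to the arcs of at most $(2A_1)^N$ far cubes. Also $\sigma(x,2s)\le2^{-1/2}\sigma(x,s)$. Summing two geometric series over dyadic $s$, we obtain

$$\sum_s\frac{\sigma(x,s)}{(\sigma(x,s)+\rho(x))^2}\le\sum_{s:\,\sigma\ge\rho}\frac1{\sigma(x,s)}+\sum_{s:\,\sigma<\rho}\frac{\sigma(x,s)}{\rho(x)^2}\le\frac7{\rho(x)}.$$

Summation of (4.5) over all far cubes therefore proves (4.4).

Now fix $S\in\mathcal S$ and put $J=J(S)$. A near block of side $s$ lies in the ball of radius $A_1s$ about some root. The roots belonging to two near blocks of $S$ are at distance at most

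$$2A_12^J+\sqrt N\,2^{J+1}\le4A_12^J.$$

By (c), they are one and the same root $o_S$. Consequently $S$ has at most $(2A_1)^N$ near blocks of each size.

Assign $e(B)=s/2^J$ to the near blocks of $S$. These numbers add up to at most $2$ along any chain, and the sum of $s^2/e(B)$ over the near blocks is at most $C4^J$. By (4.3) and Lemma 1,

$$W(S)\le6\,(C4^J+\Sigma_S),\qquad\Sigma_S=\sum_{B\text{ a far block of }S}s(B)^2/e(B). \tag{4.6}$$

It remains to bound $4^J$. Let $j_0$ be the least integer with $2^{j_0}>2A_1$. If $J<j_0$, then $4^J\le4^{j_0}$.

If $J\ge j_0$, then $S$ has a far block of side $s=2^{J-j_0}$. This is trivial when $S$ has no near blocks. Otherwise, some centre of $S$ is at distance at least $2^{J-1}>A_1s$ from $o_S$, and the block of side $s$ containing it is far. Since $e(B)\le1$, it follows that $4^J\le4^{j_0}\Sigma_S$.

In both cases (4.6) gives $W(S)\le C(1+\Sigma_S)$. Sum over $S$, using Lemma 2(ii) and (4.4). ∎

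## 5. THE MULTIDIMENSIONAL ALGORITHM

The inputs are $K>0$, the price $p\in[1,\infty]$, and an accuracy $\varepsilon\in[0,K]$. Let $\ell_\varepsilon$ be the least $\ell$ with $2\eta_\ell\le\varepsilon$, and put $\ell_\varepsilon=\infty$ if $\varepsilon=0$. Note that $\ell_\varepsilon\ge1$.

The algorithm keeps a list of groups, each with a characteristic $R$. Initially the list is empty. The first iteration begins at Step 1 with $S=\{D\}$ and $\ell=0$.

**Step 1.** Set the counter $b=0$.

**Step 2.** Replace $S$ by $S^+$ and $\ell$ by $\ell+1$. Make a pass over $S$ and add $W(S)$ to $b$. Then delete from $S$ all cubes with

$$\zeta(Q)>\min_{Q'\in S}\zeta(Q')+2\eta_\ell.$$

**Step 3.** If $b<p$ and $\ell<\ell_\varepsilon$, go to Step 2. If this is the first iteration and $\ell=\ell_\varepsilon$, go to Step 6. Otherwise go to Step 4.

**Step 4.** Evaluate $f$ at the base point $o$ of the last pass. Split $S$, and add each piece $U$ to the list with the characteristic

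$$R(U)=f(o)+\min_{Q\in U}\zeta(Q)-2\eta_\ell. \tag{5.1}$$

**Step 5.** Remove from the list a group with the least characteristic. Call it $S$, and let $\ell$ be its level. If $\ell<\ell_\varepsilon$, begin a new iteration at Step 1. Otherwise go to Step 6.

**Step 6** (stopping). Return $x(Q)$ for a cube $Q\in S$ with the least $\zeta(Q)$.

**Remark 1.** An iteration buys at most one value. For $p=\infty$ there is only one iteration, and no value is used.

## 6. CONVERGENCE CONDITIONS AND THE COST OF THE SEARCH

**Theorem.** *Let $f\in F(L)$, $K\ge L$, $K>0$ and $1\le p\le\infty$.*

*(i) Let $\varepsilon=0$. If $p<\infty$, then $X'=X^*$. If $p=\infty$, then $X'\supset X^*$, with equality whenever $X^*$ is convex.*

*(ii) Let $0<\varepsilon\le K$. The algorithm stops and returns a point $x$ with $f(x)\le f^*+\varepsilon$.*

*(iii) Let $0<\varepsilon\le K$ and $K>L$. The total cost $T(f,\varepsilon)$ of the trials satisfies*

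$$\Phi(f,\varepsilon)-1\le T(f,\varepsilon)\le C\big(\Phi(f,\varepsilon)+\ln(K/\varepsilon)\big), \tag{6.1}$$

*where $C$ depends only on $N$ and $\kappa=K/(K-L)$. The logarithm can be omitted if some partial derivative of $f$ vanishes at some global minimizer. In particular, it can be omitted if some global minimizer is not a vertex of $D$.*

**Proof.** *1. Properties of the search.* Let $m(S)$ be the minimum of $f$ over the cubes of $S$. By (2.6), Step 2 keeps every cube on which $m(S)$ is attained, and every cube that it keeps satisfies

$$\min_Qf\le m(S)+4\eta_\ell. \tag{6.2}$$

Thus $m(S)$ is constant during an iteration, and a cube containing a global minimizer is never deleted. For a piece $U$ of level $\ell$, (2.6) and (5.1) give

$$m(U)-3\eta_\ell\le R(U)\le m(U)-\eta_\ell. \tag{6.3}$$

At Step 5 some listed group contains a global minimizer. The selected group $U$ therefore has $R(U)<f^*$, and

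$$m(U)\le f^*+3\eta_\ell. \tag{6.4}$$

The iterations form a tree, in which the parent of an iteration is the one that produced its initial group. Along a branch, the levels of the passes increase strictly and the spans do not grow. Pieces of one splitting have disjoint spans. Hence *the groups over which passes of a given level are made form a separated family*. In particular, there are finitely many passes of each level.

*2. Proof of (i).* Let $p<\infty$. Every iteration is finite, since $W\ge1$. By part 1, the levels of the selected groups tend to infinity.

A selected group $U$ of level $\ell$ has $4^{J(U)}\le W(U)\le p$. The union of its cubes thus has diameter at most $3\sqrt{Np}\,2^{-\ell}$. All trials of the iteration that starts from $U$ lie in the convex hull of this union. By (6.4) and the continuity of $f$, we get $X'\subset X^*$.

Now let $x^*\in X^*$, and let a listed group of level $\ell$ contain $x^*$. Its characteristic is at most $f^*-\eta_\ell$. A selected group of level $\ell'$ has characteristic at least $f^*-3\eta_{\ell'}$, and $\ell'\to\infty$. So the group containing $x^*$ is eventually selected. Repeating the argument, we see that trials are made at centres of arbitrarily small cubes containing $x^*$. Hence $x^*\in X'$.

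Let $p=\infty$. Every global minimizer lies in a cube of every pass, so $X^*\subset X'$. By (6.2) and compactness, the cubes of the pass of level $\ell$ lie in a neighbourhood of $X^*$ whose radius tends to zero. If $X^*$ is convex, this neighbourhood is convex and contains the links as well.

*3. Proof of (ii).* There are finitely many passes of level at most $\ell_\varepsilon$, so the algorithm stops. Put $\eta=\eta_{\ell_\varepsilon}$. If Step 6 is reached from Step 3, then $m(S)=f^*$, and (2.6) gives $f(x)\le f^*+2\eta$.

Suppose that Step 6 is reached from Step 5. A listed group containing a global minimizer has level at most $\ell_\varepsilon$, so $R(S)\le f^*-\eta$ by (6.3). By (2.6) and (5.1),

$$f(x)\le R(S)+3\eta\le f^*+2\eta\le f^*+\varepsilon.$$

Statement (ii) applies to every function of $F(K)$. This also proves the left inequality in (6.1).

*4. Reduction to productive iterations.* From now on $\varepsilon>0$. Call an iteration *productive* if it is the first one or has a child in the tree of iterations. Let $\Sigma$ be the sum of $W(S)$ over all passes of productive iterations. We claim that

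$$T\le C(N)\,\Sigma. \tag{6.5}$$

If the algorithm goes from Step 3 to Step 6, then $T\le3\Sigma$. Otherwise $p<\infty$. The initial group of an iteration has $W\le p$, and a further pass is made only while $b<p$. By (2.3) and Lemma 2(i), every pass has

$$W(S)\le\beta^2p. \tag{6.6}$$

An iteration therefore costs at most $3(1+\beta^2)p+p$. By Lemma 2(iii), it has at most $1+4\beta^2$ children.

Each productive iteration ends at a level below $\ell_\varepsilon$, and hence with $b\ge p$. There are thus at most $\Sigma/p$ productive iterations. Every other iteration is a child of a productive one. This proves (6.5).

For $1\le\ell\le\ell_\varepsilon$, let $Z_\ell$ be the set of level-$\ell$ cubes $Q$ whose parent contains a point $y_Q$ with $f(y_Q)\le f^*+19\eta_\ell$. Since $\varepsilon<8\eta_\ell$, we have

$$\|y_Q-c_Q\|\le2\sqrt N\,h,\qquad f(y_Q)-f^*+\varepsilon\le54NKh^2. \tag{6.7}$$

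Let $\mathcal S_\ell$ be the separated family of groups over which productive iterations make passes of level $\ell$. We show that all these groups are contained in $Z_\ell$.

Let $m$ be the constant value of $m(S)$ in such an iteration. For the first iteration, $m=f^*$. For any other, (6.4) applied to a selected piece gives $m\le f^*+3\eta_\ell$, because that piece has level at least $\ell$. The parent of a cube in the pass is either $D$ or a cube kept by a pass of level $\ell-1$. That pass belongs to the same iteration or to its parent, whose value of $m(S)$ is at most $m$. By (6.2), the minimum of $f$ on the parent cube is at most

$$m+4\eta_{\ell-1}\le f^*+19\eta_\ell,$$

as required. In particular, $|\mathcal S_\ell|\le|Z_\ell|$.

*5. Comparison with a forest.* Let $O\subset P\subset D$ be any finite nonempty sets for which (4.2) holds with some $\theta>0$. Using only $K\ge L$, we show that

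$$T\le C(N,\theta)\Big(|P|+p(|O|-1)+\sum_{\ell=1}^{\ell_\varepsilon}|Z_\ell|\Big). \tag{6.8}$$

We may assume that $p<\infty$ or $|O|=1$.

Join each point of $P\setminus O$ to the next point of a chain attaining $u$. The value of $u$ decreases strictly along each edge, so we obtain a forest $\mathcal F$ with root set $O$. On each edge let $\rho$ equal the length of that edge. The formula $u(x)=\int_{\gamma_x}\rho$ then extends $u$ to $\mathcal F$, and $\int_{\mathcal F}1/\rho\le|P|$.

For each level put

$$\delta_\ell=54N\theta h^2,\qquad\mathcal F_\ell=\{x\in\mathcal F:u(x)\le\delta_\ell\},\qquad\rho_\ell=\rho\,(\delta_\ell/u)^{1/2}.$$

By (4.2) and (6.7), the centre of every cube of $Z_\ell$ is within $Ah$ of $\mathcal F_\ell$, where $A=2\sqrt N+\sqrt{54N\theta}$. Along any path of $\mathcal F_\ell$ to a root,

$$\int\rho_\ell\le\int_0^{\delta_\ell}(\delta_\ell/u)^{1/2}\,du=2\delta_\ell.$$

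Since $\delta_\ell$ decreases by a factor of four at each level,

$$\sum_\ell\int_{\mathcal F_\ell}\frac1{\rho_\ell}=\int_{\mathcal F}\frac1\rho\sum_{\ell:\,\delta_\ell\ge u}\Big(\frac u{\delta_\ell}\Big)^{1/2}\le2|P|. \tag{6.9}$$

If $|O|>1$, we join nearby roots in order to obtain condition (c) of Lemma 6. Take a farthest-point ordering $o_1,o_2,\dots$ of $O$, with distances $d_i$. Put

$$\alpha=5A_1\beta\sqrt p,\qquad H=\alpha h.$$

For each $i$ with $d_i<H$, property (N) gives a point $o_k$ with $d_k\ge2d_i$ and $\|o_i-o_k\|<2d_i$. Add to $\mathcal F_\ell$ an edge from $o_i$ to this new parent $o_k$, with density $h/\alpha$.

Along a chain of added edges the numbers $d_i$ at least double. The chain therefore has length at most $4H$, and the integral of the density along it is at most $4h^2$. The remaining roots are at mutual distances at least $H$. By (2.3) and (6.6), we have $2^{J(S)}\le\beta\sqrt p$ for $S\in\mathcal S_\ell$, so condition (c) holds.

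Summed over all levels, the integral of the reciprocal density over the added edges is at most

$$\sum_{i\ge2}\ \sum_{\ell:\ 2^{-\ell}>d_i/\alpha}2d_i\alpha2^\ell\le4\alpha^2(|O|-1)\le Cp(|O|-1). \tag{6.10}$$

Finally, divide the density by the constant $108N\theta+4$, so that condition (b) holds. Apply Lemma 6 to $\mathcal S_\ell$ and sum over $\ell$. Estimates (6.5), (6.9) and (6.10) give (6.8).

*6. Proof of (iii).* Let $K>L$. Take a certificate attaining (4.1), and define $O,P$ from it as in Sect. 4. Then

$$|P|\le\Phi,\qquad p(|O|-1)\le\Phi,$$

and (4.2) holds with $\theta=4\kappa$ by Lemma 3. It remains to estimate $\sum|Z_\ell|$.

At level $\ell$ put $a=16\sqrt{54N\kappa}\,h$. By (6.7), each point $y_Q$ satisfies the last hypothesis of Lemma 4. Suppose that some coordinate of $y_Q$ belongs to $[a,1-a]$. One of the two unit vectors along this coordinate then satisfies the other two hypotheses. By Lemma 4 and (6.7), the cube $Q$ is marked in the sense of Lemma 5, with $Y=P$ and some $\Gamma=\Gamma(N,\kappa)$.

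For every other $Q\in Z_\ell$, the point $y_Q$ is within $\sqrt N\,a$ of a vertex of $D$. There are at most $C(N,\kappa)$ such cubes of each level. Lemma 5 now gives

$$\sum_{\ell=1}^{\ell_\varepsilon}|Z_\ell|\le C(|P|+\ell_\varepsilon).$$

Since $\ell_\varepsilon\le C(N)(1+\ln(K/\varepsilon))$ and $\Phi\ge1$, this estimate and (6.8) prove (6.1).

Suppose, finally, that a partial derivative vanishes at $x^*\in X^*$. Take any level $\ell\le\ell_\varepsilon$ with $a\le1/2$. Lemma 4 applies to $y=x^*$ with one of the two unit vectors along that coordinate. A cube of level $\ell$ containing $x^*$ is therefore marked. Only boundedly many levels have $a>1/2$, so Lemma 5 gives

$$\ell_\varepsilon\le C|P|\le C\Phi. \tag{6.11}$$

The logarithm can thus be omitted. ∎

The following consequence shows what is gained by separating values from gradients.

**Corollary.** *Let $f\in F(L)$, $K\ge L$ and $0<\varepsilon\le K$. Suppose that $X^*$ consists of $k$ points and that $f(x)-f^*\ge\omega\,\mathrm{dist}(x,X^*)^2$ on $D$ for some $\omega>0$. Then*

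$$T(f,\varepsilon)\le C\big(1+\ln(K/\varepsilon)+p(k-1)\big),$$

*where $C$ depends only on $N$, $k$ and $K/\omega$.*

**Proof.** Condition (4.2) holds for $P=O=X^*$ with $\theta=K/\omega$. By (6.7), every cube of $Z_\ell$ is within a bounded multiple of $h$ from $X^*$, so $|Z_\ell|$ is bounded. Apply (6.8). ∎

For comparison, let $K>L$ and let some global minimizer not be a vertex. The bound $\ell_\varepsilon\le C|P|$ in (6.11) holds for every certificate. A deterministic method that guarantees accuracy $\varepsilon$ on $F(K)$ and computes $f$ at every trial point therefore pays at least a constant times $p\ln(K/\varepsilon)$ for small $\varepsilon$. In the Corollary this product is replaced by a sum, and for $k=1$ the price disappears.

**Remark 2.** The algorithm of [1] does not have property (i) when minimizers lie on the boundary. Take

$$f(x)=x_1+x_2(1-x_2),\qquad D=[0,1]^2.$$

Then $L=2$ and $X^*=\{(0,0),(0,1)\}$.

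In [1], a cell has a diagonal of length $d$ from its lower left vertex $a$ to its upper right vertex $b$. Its characteristic is the least of $f(a)$, $f(b)$ and a value of $f(a)+f'(a)t-\mu t^2/2$ with $0<t<d$. Here $f'(a)$ is the derivative along the diagonal, and $\mu\le r\max\{L,\xi\}$. The cell at the origin always has a characteristic at most $0$.

A cell in $\{x_2\ge1/2\}$ has sides at least $d/\sqrt5$, so $f\ge d/5$ on its diagonal. Its characteristic is therefore at least $d/5-(L+\mu)d^2/2$. This is positive once $d$ is below a fixed threshold, and such a cell is never divided. Hence $(0,1)\notin X'$ for all $r$ and $\xi$.

**Remark 3.** Some restriction on $X^*$ is necessary in (i) when $p=\infty$. Let $K>L$, and let $X^*$ be the union of two disjoint nonempty compact sets $X_0,X_1$. Suppose that a deterministic method using only gradients has $X'=X^*$ on $f$.

Take a smooth function $\varphi$ equal to $0$ near $X_0$ and to $1$ near $X_1$. Only finitely many trials have $0<\varphi<1$. Some interval $[t_0,t_1]\subset(0,1)$ with $t_0<t_1$ therefore contains no value of $\varphi$ at a trial. Let $\chi$ be smooth and nondecreasing, equal to $0$ up to $t_0$ and to $1$ from $t_1$ on.

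For small $\tau>0$, the function $g=f+\tau\chi(\varphi)$ belongs to $F(K)$ and produces the same trials as $f$. Its set of global minimizers is $X_0$, whereas its set of limit points is $X_0\cup X_1$.

## 7. CONCLUSION

For a function with a Lipschitz gradient and a given bound $K\ge L$, the algorithm of Sect. 5 has the following properties:

(i) at every finite price of function values, its limit points are exactly the global minimizers;

(ii) for $0<\varepsilon\le K$, its stopping rule guarantees accuracy $\varepsilon$;

(iii) if also $K>L$, its cost on each function is optimal up to a factor depending only on $N$ and $K/(K-L)$, for all prices $1\le p\le\infty$. An additive logarithm is needed in the bound only when all global minimizers are vertices.

We have not determined the best dependence of this factor on $N$, and we make no optimality claim for $K=L$.
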